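# A short proof of Arouna's theorems on Robbins-Monro algorithms and variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arouna computes the optimal drift of a Gaussian importance sampling scheme with a truncated Robbins-Monro algorithm, and uses the iterates inside the Monte Carlo sum. We give short, self-contained proofs of his convergence theorems. The payoff is Borel, not almost everywhere zero, and has a finite moment of some order greater than four. The steps satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. A nonnegative supermartingale, built from a capped squared distance, shows that the algorithm converges *a.s.* after finitely many truncations. A comparison with an i.i.d. sum then gives the central limit theorem for the adaptive estimator, without any martingale central limit theorem. We also obtain the strong law, the consistency of the empirical variance and, when the limiting variance is positive, the studentized limit theorem.

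## 1 Introduction

Shifting the mean of a Gaussian vector is a common way of lowering the variance of a Monte Carlo price. Arouna [2] proposed to learn the best shift during the simulation. The relevant gradient grows too fast for the classical Robbins-Monro (RM) theorem, so he used the truncations of Chen and Zhu [4]. His main results are the convergence of this algorithm [2, Theorem 2] and the limit theorems for the resulting estimator [2, Theorems 4 and 5]. We prove all three.

The proofs in [2] rest on a theorem of Chen, Guo and Gao [3], on truncation radii tuned to a Gaussian moment estimate, and on the martingale central limit theorem. The simplest later treatment that we know is in two papers. Lelong [9] allows arbitrary radii. He subtracts the tail of a localized noise series from the iterates, traps the corrected sequence in a ball by induction, bounds the number of truncations by contradiction, and obtains convergence from a further study of excursions. Lapeyre and Lelong [8] then derive the limit theorems from the strong law and the central limit theorem for locally square integrable martingales.

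We replace these arguments by two observations.

- The function $\min(\|x-\mu^*\|^2,R^2)$, where $\mu^*$ is the optimal drift, cannot increase from a point where it equals $R^2$. Hence neither the large steps taken far from $\mu^*$ nor the truncations at large radii need any estimate. Stability and convergence follow from the same supermartingale.
- The importance sampling weight turns a change of drift into a translation in $L^1(dz)$. Hence the adaptive estimator is within $o_{\mathbb P}(N^{-1/2})$ of the i.i.d. estimator that knows $\mu^*$, with no regularity of the payoff.

Several ingredients have earlier sources. Compensating a Lyapunov function to obtain a supermartingale is the method of Robbins and Siegmund [12], and capping a supermartingale at a constant is a classical device. Andrieu, Moulines and Priouret [1] localize a Lyapunov function to its level sets in order to study truncated algorithms. For untruncated algorithms, Patel and Zhang [11] study the alternative between convergence and escape to infinity, and Nguyen et al. [10] work with a clipped distance. Jourdain and Lelong [7] compare a different estimator with the optimal i.i.d. one, under regularity conditions on the payoff. Our contribution is the short proof, in particular its treatment of the truncations. The theorems themselves are those of [2], in the generality reached in [9, 8].

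Section 2 sets up the importance sampling problem. Section 3 proves the convergence of the algorithm, and Section 4 the limit theorems. The appendix states the textbook results that we use.

## 2 Mathematical Context

### 2.1 Financial background

Once the model is discretized in time, an option price takes the form
$$\hat V_0=\mathbb E[G(Z)],\qquad Z\sim\mathcal N(0,I_m),$$
where $G:\mathbb R^m\to\mathbb R$ is a Borel function. Our hypothesis on the payoff is
$$(G)\qquad \mathbb P(G(Z)\neq0)>0\quad\text{and}\quad \mathbb E|G(Z)|^{4a}<\infty\ \text{ for some }a>1 .$$
The moment condition is that of [2]. The first condition is also needed there, since without it every drift is optimal.

### 2.2 Importance sampling

Let $\varphi$ be the density of $Z$ and let $f=G\varphi\in L^1(dz)$. For a drift $x\in\mathbb R^m$, put
$$g(x,z)=G(z+x)\,e^{-x\cdot z-\frac12\|x\|^2}=\frac{f(z+x)}{\varphi(z)} . \tag{1}$$
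The change of variable $z\mapsto z-x$ gives, for $k=1,2,4$,
$$s_k(x):=\mathbb E[g^k(x,Z)]=\mathbb E\Big[G^k(Z)\,e^{(k-1)(\frac12\|x\|^2-x\cdot Z)}\Big]. \tag{2}$$
Thus $s_1\equiv\hat V_0$, and minimizing the variance of $g(x,Z)$ amounts to minimizing $H=s_2$. Define
$$F(x,z)=(x-z)\,G^2(z)\,e^{\frac12\|x\|^2-x\cdot z},\qquad h(x)=\mathbb E[F(x,Z)]. \tag{3}$$

**Proposition 2.1.** *Assume $(G)$.*

1. *The functions $s_4$ and $x\mapsto\mathbb E\|F(x,Z)\|^2$ are bounded on bounded sets.*
2. *$H$ is of class $C^2$ and $\nabla H=h$. It has a unique minimizer $\mu^*$, at which $h$ vanishes, and $(x-\mu^*)\cdot h(x)>0$ for all $x\ne\mu^*$.*
3. *$\delta(x):=\mathbb E\big[(g(x,Z)-g(\mu^*,Z))^2\big]$ is bounded on bounded sets and tends to $0$ as $x\to\mu^*$.*

**Proof.** Let $x$ range over a bounded set. Consider $\|F(x,Z)\|^2$, the integrands in (2), and the first two $x$-derivatives of the integrand of $s_2$. All are dominated by $K(1+G^4(Z))e^{K\|Z\|}$ for some constant $K$, and this variable is integrable by Hölder's inequality. This proves (1) of the proposition and allows us to differentiate $H$ twice under the expectation. As in [8, Proposition 4.1], we get $\nabla H=h$ and
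$$\operatorname{Hess}H(x)=\mathbb E\Big[\big(I_m+(x-Z)(x-Z)^T\big)G^2(Z)e^{\frac12\|x\|^2-x\cdot Z}\Big]\succeq H(x)I_m .$$
Since $H(x)\ge(\mathbb E|g(x,Z)|)^2=\|f\|_{L^1}^2>0$, the function $H$ is strongly convex. The second assertion follows.

For the third, let $\Delta=g(x,Z)-g(\mu^*,Z)$. By formula (1) and the continuity of translations in $L^1$,
$$\mathbb E|\Delta|=\int|f(z+x)-f(z+\mu^*)|\,dz\longrightarrow0\qquad\text{as }x\to\mu^* .$$
Hölder's inequality gives $\delta(x)\le(\mathbb E|\Delta|)^{2/3}(\mathbb E\Delta^4)^{1/3}$, and $\mathbb E\Delta^4\le8(s_4(x)+s_4(\mu^*))$ is bounded on bounded sets. $\square$

## 3 Robbins-Monro algorithms

### 3.1 General framework

Let $(Z_n)_{n\ge1}$ be independent copies of $Z$, independent of the starting point $X_0\in\mathbb R^m$, and let $\mathcal F_n=\sigma(X_0,Z_1,\dots,Z_n)$. In this section $F$ may be any Borel field with values in $\mathbb R^m$, with mean $h(x)=\mathbb E[F(x,Z)]$. The steps $\gamma_n>0$ are deterministic. We make three hypotheses.

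- $(H_1)$ $h$ is continuous, and there is a point $\mu^*$ such that $\theta(x):=(x-\mu^*)\cdot h(x)>0$ for all $x\neq\mu^*$.
- $(H_2)$ $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.
- $(H_3)$ $x\mapsto\mathbb E\|F(x,Z)\|^2$ is bounded on bounded sets.

### 3.2 Application to variance reduction

Under $(G)$, Proposition 2.1 shows that the field (3) satisfies $(H_1)$ and $(H_3)$, and that $\mu^*$ is the optimal drift.

### 3.3 Truncation method

Fix two points $x^1\ne x^2$ and an increasing sequence of positive radii $U_j\to\infty$. Let $\nu_n$ count the truncations up to time $n$, with $\nu_0=0$. The algorithm forms the trial point
$$\tilde X_{n+1}=X_n-\gamma_{n+1}F(X_n,Z_{n+1})$$
and sets
$$(X_{n+1},\nu_{n+1})=\begin{cases}(\tilde X_{n+1},\ \nu_n)&\text{if }\|\tilde X_{n+1}\|\le U_{\nu_n},\\ (x_n^*,\ \nu_n+1)&\text{otherwise.}\end{cases} \tag{4}$$
Here $x_n^*=x^1$ if $\nu_n$ is even and $x_n^*=x^2$ if $\nu_n$ is odd. This is the algorithm (17)–(20) of [2], where $\nu_n$ is written $\sigma(n)$.

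**Theorem 1.** *Under $(H_1)$–$(H_3)$, almost surely $X_n\to\mu^*$ and $\sup_n\nu_n<\infty$. In particular, this holds for the field (3) under $(G)$ and $(H_2)$.*

**Proof.** Fix an integer $R\ge1$ and an index $J$ with $U_J\ge R+\|\mu^*\|$. Put
$$V(x)=\min(\|x-\mu^*\|^2,R^2),\qquad B=\{x:\|x-\mu^*\|<R\},\qquad C=\sup_{x\in B}\mathbb E\|F(x,Z)\|^2 .$$

*The trial step.* We have
$$\mathbb E[V(\tilde X_{n+1})\mid\mathcal F_n]\le V(X_n)-2\gamma_{n+1}(\theta\mathbf 1_B)(X_n)+C\gamma_{n+1}^2 . \tag{5}$$
If $X_n\in B$, this follows by bounding $V(\tilde X_{n+1})$ by $\|\tilde X_{n+1}-\mu^*\|^2$ and expanding the square. If $X_n\notin B$, it holds because $V(X_n)=R^2=\max V$.

*The truncation.* We have
$$V(X_{n+1})+R^2(J-\nu_{n+1})^+\le V(\tilde X_{n+1})+R^2(J-\nu_n)^+ . \tag{6}$$
Without a truncation the two sides are equal. At a truncation with $\nu_n<J$, the second term drops by $R^2\ge V(X_{n+1})$. At a truncation with $\nu_n\ge J$, we have $\|\tilde X_{n+1}\|>U_J$, so $V(\tilde X_{n+1})=R^2\ge V(X_{n+1})$.

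*The supermartingale.* By (5) and (6),
$$W_n=V(X_n)+R^2(J-\nu_n)^++C\sum_{k>n}\gamma_k^2+2\sum_{k<n}\gamma_{k+1}(\theta\mathbf 1_B)(X_k)$$
is a nonnegative supermartingale, with $W_0$ bounded. It therefore has a finite limit *a.s.* Each of its last three terms is monotone in $n$ and lies in $[0,W_n]$, so it has a finite limit too. Hence, almost surely, for every integer $R\ge1$,
$$V(X_n)\ \text{converges}\qquad\text{and}\qquad\sum_n\gamma_{n+1}(\theta\mathbf 1_B)(X_n)<\infty . \tag{7}$$

*Conclusion.* Fix such an outcome. If there are infinitely many truncations, $X_n$ visits $\{x^1,x^2\}$ infinitely often. If there are finitely many, $(X_n)$ is bounded. In both cases we can choose an integer $R>\liminf_n\|X_n-\mu^*\|$.

For this $R$ the limit of $V(X_n)$ is less than $R^2$. So $X_n\in B$ for large $n$, and $\|X_n-\mu^*\|$ has a limit $\ell$. If $\ell>0$, then by $(H_1)$ and compactness $\theta(X_n)$ is eventually bounded below by a positive constant. This contradicts (7), since $\sum\gamma_n=\infty$. Thus $X_n\to\mu^*$.

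Finally, the truncations send the sequence alternately to $x^1$ and to $x^2$. For a convergent sequence this can happen only finitely often. $\square$

**Remark 3.1.** Theorem 1 contains [2, Theorem 2]. The growth restriction on $(U_j)$ and the lower bound on $U_0$ imposed there are not needed.

**Remark 3.2.** The proof also gives [9, Theorem 1]. Replace the balls by increasing compact sets $K_j$ such that every bounded set lies in one of them. Let $x_n^*$ be any $\mathcal F_n$-measurable point of a fixed bounded set. Choosing $J$ with $B\subset K_J$, we obtain $X_n\to\mu^*$ as before.

Only the last paragraph changes. By $(H_2)$ and $(H_3)$, the series
$$\sum_n\gamma_{n+1}^2\|F(X_n,Z_{n+1})\|^2\,\mathbf 1_{\{\|X_n-\mu^*\|<1\}}$$
has finite expectation. Hence $\tilde X_{n+1}-X_n\to0$ *a.s.* All the trial points then lie in some random $K_j$, and $\nu_n\le j$ for every $n$.

## 4 Law of Large Numbers and Central Limit Theorem

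In this section we assume $(G)$, and $(X_n)$ is any $(\mathcal F_n)$-adapted sequence that converges *a.s.* to $\mu^*$. By Theorem 1, the algorithm (4) with the field (3) and steps satisfying $(H_2)$ is such a sequence. Put
$$\overline X_N=\frac1N\sum_{n=1}^Ng(X_{n-1},Z_n),\qquad \overline\sigma_N^2=\frac1N\sum_{n=1}^Ng^2(X_{n-1},Z_n)-\overline X_N^2,$$
and let $\sigma^2=\operatorname{Var}g(\mu^*,Z)$ be the optimal variance. The next two statements are Theorems 4 and 5 of [2].

**Theorem 2.** *Under these assumptions:*

1. $\overline X_N\to\hat V_0$ *a.s.;*
2. $\sqrt N(\overline X_N-\hat V_0)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.

**Theorem 3.** *Under the same assumptions:*

1. $\overline\sigma_N^2\to\sigma^2$ *a.s.;*
2. *if $\sigma>0$, then* $\sqrt N(\overline X_N-\hat V_0)/\overline\sigma_N\xrightarrow{\mathcal L}\mathcal N(0,1)$.

**Remark 4.1.** The condition $\sigma>0$ enters [2] as a hypothesis of its martingale limit theorem (Theorem 3 there), and it is explicit in [8]. By (1), it can fail only if $G(z)=Ke^{b\cdot z}$ almost everywhere, for some constants $K$ and $b$. Our Theorem 2 does not need it.

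**Proof of Theorems 2 and 3.** Replace $X_n$ by $\mu^*$ whenever $\|X_n-\mu^*\|>1$. The new sequence is adapted, and almost surely only finitely many terms have changed. After division by $\sqrt N$ or $N$, the effect on the sums tends to $0$ *a.s.* We may therefore assume that $\|X_n-\mu^*\|\le1$ for all $n$.

*The almost sure limits.* Let $k\in\{1,2\}$. The variables
$$e_n=g^k(X_{n-1},Z_n)-s_k(X_{n-1})$$
are martingale differences, and $\mathbb E e_n^2\le\sup_{\|x-\mu^*\|\le1}s_{2k}(x)<\infty$. So $\sum e_n/n$ converges *a.s.*, and Kronecker's lemma gives $\frac1N\sum_{n\le N}e_n\to0$. Since $s_1$ and $s_2$ are continuous, $s_k(X_{n-1})\to s_k(\mu^*)$. Hence
$$\frac1N\sum_{n=1}^Ng^k(X_{n-1},Z_n)\longrightarrow s_k(\mu^*)\qquad a.s.$$
This proves the first part of both theorems.

*The limits in law.* Let $D_n=g(X_{n-1},Z_n)-g(\mu^*,Z_n)$, so that
$$\sqrt N(\overline X_N-\hat V_0)=\frac1{\sqrt N}\sum_{n=1}^N\big(g(\mu^*,Z_n)-\hat V_0\big)+\frac1{\sqrt N}\sum_{n=1}^ND_n . \tag{8}$$
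The first term tends in law to $\mathcal N(0,\sigma^2)$, by the central limit theorem for i.i.d. variables. Because $s_1$ is constant, the $D_n$ are martingale differences, and so they are orthogonal. By the third assertion of Proposition 2.1 and bounded convergence,
$$\mathbb E\Big[\Big(\frac1{\sqrt N}\sum_{n=1}^ND_n\Big)^2\Big]=\frac1N\sum_{n=1}^N\mathbb E[\delta(X_{n-1})]\longrightarrow0 .$$
Slutsky's lemma applied to (8) proves the second part of Theorem 2. Since $\overline\sigma_N\to\sigma$ *a.s.*, it also proves the second part of Theorem 3. $\square$

## 5 Concluding remarks

In the proof of Theorem 1, the truncations contribute to convergence only by ensuring that $\liminf\|X_n\|<\infty$. The capped distance does the rest, so the growth of the field at infinity plays no role.

The proofs use the structure of the problem in two places. Theorem 1 needs conditionally centred noise, so it does not replace the results of [3] and [9, Theorem 2] under pathwise noise conditions. Section 4 needs the $L^2$ continuity of $x\mapsto g(x,Z)$ at $\mu^*$. This is automatic for Gaussian shifts under $(G)$, but it would be an extra hypothesis for the general parametrizations of [8].

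## References

[1] C. Andrieu, É. Moulines, and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.*, 44:283–312, 2005.

[2] B. Arouna. Robbins-Monro algorithms and variance reduction. CERMICS preprint, September 2002. Theorem numbers refer to this version.

[3] H.-F. Chen, L. Guo, and A.-J. Gao. Convergence and robustness of the Robbins-Monro algorithm truncated at randomly varying bounds. *Stochastic Process. Appl.*, 27:217–231, 1988.

[4] H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. *Sci. Sinica Ser. A*, 29:914–926, 1986.

[5] R. Durrett. *Probability: Theory and Examples.* 5th edition, Cambridge University Press, 2019.

[6] G. B. Folland. *Real Analysis.* 2nd edition, Wiley, 1999.

[7] B. Jourdain and J. Lelong. Robust adaptive importance sampling for normal random vectors. *Ann. Appl. Probab.*, 19:1687–1718, 2009.

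[8] B. Lapeyre and J. Lelong. A framework for adaptive Monte Carlo procedures. *Monte Carlo Methods Appl.*, 17:77–98, 2011. arXiv:1001.3551.

[9] J. Lelong. Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. *Statist. Probab. Lett.*, 78:2632–2636, 2008. arXiv:0706.0841.

[10] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.

[11] V. Patel and S. Zhang. Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423, 2021.

[12] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press, 1971.

## 6 Appendix

Apart from calculus and elementary integration theory, the proofs use only the following results. The first four are in [5], and the last is in [6, Chapter 8].

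- **Supermartingale convergence.** A nonnegative supermartingale converges *a.s.* to a finite limit.
- **Square integrable martingales.** Square integrable martingale differences $d_n$ are orthogonal. If $\sum\mathbb E d_n^2<\infty$, then $\sum d_n$ converges *a.s.*
- **Kronecker's lemma.** If the real series $\sum a_n/n$ converges, then $\frac1N\sum_{n\le N}a_n\to0$.
- **The i.i.d. central limit theorem and Slutsky's lemma.** If $\xi_n$ are i.i.d., centred and of variance $\sigma^2<\infty$, then $N^{-1/2}\sum_{n\le N}\xi_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$. A limit in law is unchanged by adding a term that tends to $0$ in probability, or by multiplying by a factor that tends to $1$ in probability.
- **Continuity of translations.** If $f\in L^1(\mathbb R^m)$, then $\int|f(z+y)-f(z)|\,dz\to0$ as $y\to0$.
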